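# THE PREDICTIVE PRICE OF SHARING A PERTURBATION: BATCH SIZE, EFFECTIVE RANK, AND LABEL NOISE

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware training tends to predict better when fewer examples share each weight perturbation. Does this gain belong to the objective, or can it be recovered by retuning the radius, ridge, and output scale? We answer this question for the exact logistic objective in a signal-plus-nuisance model with biased label noise. Let $m$ examples share each perturbation, and let the Gaussian nuisance have covariance $\Sigma$ with $\|\Sigma\|=1$. Once the sample size exceeds a constant multiple of the dimension, the smallest excess classification error over all radii and ridges is

$$\exp\{-\Theta(\chi_m^{-2})\},\qquad \chi_m=\min\Big\{1,\ \frac{m+\sqrt{m\operatorname{tr}\Sigma^2}}{\operatorname{tr}\Sigma}\Big\}.$$

The law holds for every spectrum and every $m$ above a constant, and it extends to smaller $m$ under stated conditions. In $d$ isotropic dimensions it reads $\exp\{-\Theta(1+d/m)\}$. Samplewise perturbation therefore has exponentially small excess error. Fully shared perturbation and ordinary logistic regression keep a constant excess error under any tuning and any recalibration of the score. For arbitrary normalized kernels and label laws, the same spectral quantity gives a sufficient condition for the objective to act as a support vector machine.

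## 1 Introduction

Sharpness-Aware Minimization (SAM) trains against a worst-case change of the weights (Foret et al., 2021). Its performance depends on the number $m$ of examples that face the same change:

$$\underbrace{\sup_{\|\nu\|\le\delta}\frac1n\sum_{i=1}^n\ell_i(w+\nu)}_{m=n}\ \rightsquigarrow\ \underbrace{\mathbb E_{|B|=m}\sup_{\|\nu\|\le\delta}\frac1m\sum_{i\in B}\ell_i(w+\nu)}_{\text{batches of size }m}\ \rightsquigarrow\ \underbrace{\frac1n\sum_{i=1}^n\sup_{\|\nu\|\le\delta}\ell_i(w+\nu)}_{m=1}.$$

Test accuracy usually improves from left to right, an effect called $m$-sharpness (Foret et al., 2021; Andriushchenko & Flammarion, 2022). The usual explanation is that a smaller $m$ gives a larger penalty. A larger radius also gives a larger penalty, so a full explanation must say what retuning cannot supply.

Anonymous (2027) makes this objection precise for $m=1$ and fixed features. That paper shows that ordinary logistic regression with a suitable ridge and output scale reproduces the leading signal and noise responses of samplewise perturbation. Its ordinary controls also reproduce the observed task gains. It finds a third-order difference between the two rules, but derives no ordering of their risks and leaves shared perturbations open. We take up the remaining question: *when every hyperparameter is optimally tuned, how does prediction error depend on $m$?*

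The argument has four steps. **First**, duality turns the inner maximization into a choice of examples from the batch. **Second**, for small batches this choice gives the loss a corner, which lets the estimator ignore features that predict only label errors. **Third**, inner products within the batch round off that corner, at a relative scale $\chi_m$ that no radius can change. **Finally**, the positive mechanism is extended to general kernels.

**Contributions.**

- **A tight law for $m$-sharpness.** Matching upper and lower bounds determine the optimally tuned excess error, up to constants in the exponent, as a function of $m$ and two effective ranks.
- **A gain that matched controls cannot reproduce.** With a sample size linear in the dimension, samplewise perturbation has exponentially small excess error. Tuned ordinary and fully shared fits stay a constant away from the Bayes error at every larger sample size.
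- **A guarantee for general kernels.** Batches that are large but well below the effective rank satisfy a hinge-loss oracle inequality, with no assumption on the labels.

## 2 Related Work

**Granularity of the perturbation.** Per-example and microbatch objectives were developed by Zhou et al. (2022) and Behdin et al. (2023). Andriushchenko & Flammarion (2022) and Wen et al. (2023) distinguish the implicit biases at $m=1$ and $m=n$. Luo et al. (2025) derive a diffusion approximation whose regularizing drift grows as $m$ decreases. Chen et al. (2023) separate the test errors of SAM and SGD in a convolutional model. To our knowledge, none of this work gives matching test-error bounds across batch sizes, or a lower bound valid for all radii and ridges.

**Label noise and matched controls.** Baek et al. (2024) study a signal-plus-nuisance model like ours, with uniform label flips. They derive the per-example margin shift, show that it upweights low-loss examples, and observe that weight decay has an equivalent effect in linear models. Anonymous (2027) proves an exact first-order version of this equivalence. We adopt that paper's method of comparing exact minimizers with ridge-and-scale controls. Beck et al. (2026) study alignment with a noiseless signal feature under logit regularization.

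**Hinge losses and robustness.** A shifted and rescaled logistic loss approaches the hinge loss (Zhang & Oles, 2001). Hinge minimization can resist label errors (Talwar, 2020), much as $\ell_1$ decoding resists corruptions (Candès & Tao, 2005), whereas logistic regression need not (Manwani & Sastry, 2013). The mechanism of our upper bound at $m=1$ is thus classical. Our surrogate for $m>1$ is related to the $\nu$-SVM and the average top-$k$ loss (Schölkopf et al., 2000; Fan et al., 2017). The new content is the dependence on $m$ and the spectrum, and above all the proof that tuning cannot improve it.

**Effective ranks and proof techniques.** The two ranks in our law are those used for benign overfitting by Bartlett et al. (2020). The lower bound borrows two ideas from spin glass theory (Talagrand, 2011): removing one site, and absorbing a random field into the existing disorder.

## 3 An Exact Model of Perturbation Granularity

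Let $\ell(t)=\log(1+e^{-t})$ and $\sigma(t)=(1+e^{-t})^{-1}$. For iid observations $(X_i,Y_i)$ with $Y_i\in\{-1,1\}$, put $\xi_i=Y_iX_i$. Write $P_n$ for the sample average and $\mathbb E_B$ for the average over all $m$-element subsets $B$ of the sample. Define

$$F_B(w)=\sup_{\|\nu\|\le\delta}\frac1m\sum_{i\in B}\ell(\langle w+\nu,\xi_i\rangle),\qquad \hat R_\delta=\mathbb E_BF_B,\qquad \hat w_{m,\delta,\tau}=\arg\min_w\Big\{\hat R_\delta(w)+\frac\tau2\|w\|^2\Big\}. \tag{1}$$

The minimizer is unique for $\tau>0$. The choice $\delta=0$ gives ordinary ridge logistic regression at every $m$.

**Proposition 1 (Reduction to a choice of examples).** *Let $t_i=\langle w,\xi_i\rangle$ and let $H$ be binary entropy. Then*

$$F_B(w)=\frac1m\max_{p\in[0,1]^B}\Big\{\sum_iH(p_i)-\sum_ip_it_i+\delta\Big\|\sum_ip_i\xi_i\Big\|\Big\}. \tag{2}$$

*For any $d>0$, put $\Delta=\delta\sqrt{d/m}$, and let $X_B$ have rows $X_i$, $i\in B$. Then*

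$$\Big|F_B(w)-\frac1m\max_{I\subseteq B}\Big\{\Delta\sqrt{m|I|}-\sum_{i\in I}t_i\Big\}\Big|\le\log2+\frac\Delta d\,\|X_BX_B^\top-d\,\mathrm{Id}\|. \tag{3}$$

To obtain (2), insert $\ell(t)=\max_{p\in[0,1]}\{H(p)-pt\}$ and maximize over $\nu$ first. For (3), drop the entropy and replace $\|\sum p_i\xi_i\|$ by $\sqrt d\|p\|$. The replacement costs at most $\|X_BX_B^\top-d\,\mathrm{Id}\|\sqrt{m/d}$, because the signs $Y_i$ do not affect this operator norm. What remains is convex in $p$ and is maximized at a vertex.

**Signal and nuisance.** Until Section 6, let $X=(S,Z)$. The true class $S$ is uniform on $\{-1,1\}$. The nuisance $Z\sim N(0,\Sigma)$ lies in $\mathbb R^D$ and is independent of $S$, with $\Sigma\succ0$ and $\|\Sigma\|=1$. The observed label satisfies

$$\mathbb P(Y\ne S\mid X)=\eta(X)\le\eta_0<1/2 .$$

Thus $S$ is the Bayes classifier, and it belongs to the linear model. Put

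$$d=\operatorname{tr}\Sigma,\qquad s^2=\operatorname{tr}\Sigma^2,\qquad \chi_m=\min\Big\{1,\frac{m+s\sqrt m}{d}\Big\}. \tag{4}$$

Here $1\le s^2\le d\le D$, and the two effective ranks are $d$ and $d^2/s^2$.

Write $w=(a,z)$ and $\|z\|_\Sigma=\|\Sigma^{1/2}z\|$, and let $\bar\Phi$ be the standard normal tail. The excess error of a classifier $f$ equals $\mathbb E[(1-2\eta(X))\mathbf 1\{f(X)\ne S\}]$. For $w\neq0$, the excess error $\mathcal E(w)$ of $\operatorname{sign}\langle w,X\rangle$ therefore satisfies

$$(1-2\eta_0)\,\bar\Phi(a/\|z\|_\Sigma)\le\mathcal E(w)\le\bar\Phi(a/\|z\|_\Sigma). \tag{5}$$

It remains to determine the ratio of nuisance weight to signal weight in $\hat w_{m,\delta,\tau}=(\hat a,\hat z)$.

## 4 What Small Batches Achieve

**Theorem 2 (Rejection of label noise).** *There are $c,C>0$, depending only on $\eta_0$, with the following property. Let $n\ge CD$, and let $m=1$ or $C\le m\le n$. There is a pair $(\delta,\tau)$, depending only on $(m,d,s,\eta_0)$, such that for every noise function $\eta\le\eta_0$, with probability at least $1-Ce^{-cn}$,*

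$$\hat a>0\qquad\text{and}\qquad\|\hat z\|_\Sigma\le C\chi_m\hat a .$$

*If $\eta_0$ is below an absolute positive constant, this holds for every $1\le m\le n$.*

When $\chi_m$ is small, the tuning is $\Delta=1/\chi_m$, with $\tau$ a constant multiple of $\chi_m$.

**Why the nuisance is ignored.** Consider the surrogate in (3) at a pure signal vector $(a,0)$. Its adversary selects all mislabeled examples and some correctly labeled ones. The correctly labeled examples have equal margins, so the adversary is indifferent among them. Any nuisance weight breaks these ties in the adversary's favor, which costs the learner at first order. Appendix B shows that this cost exceeds the gain from fitting label errors. The surrogate thus has a corner at $z=0$, and (3) bounds how far the exact minimizer can move from it.

This is consistent with the matching theorem of Anonymous (2027), which concerns weak signals at bounded radius. Here the signal is strong and the margin shift is large.

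## 5 What Tuning Cannot Repair

The error term in (3) could be an artifact of the approximation. A different radius or ridge might also succeed by another mechanism. The next theorem excludes both possibilities.

Let $u$ be a unit vector with $\Sigma u=u$. Call the noise *biased* if

$$\eta(X)=\psi(S\langle u,Z\rangle),\qquad \psi:\mathbb R\to[0,\eta_0]\ \text{ nonincreasing and nonconstant}. \tag{6}$$

This describes an annotator who errs more often when an irrelevant cue points to the wrong class.

**Theorem 3 (A floor for every radius and ridge).** *Under (6), there are $c,C>0$, depending only on $\psi$, with the following property. If $n\ge D$, then with probability at least $1-Ce^{-cn^{1/3}}$,*

$$\|\hat z\|_\Sigma\ge c\chi_m|\hat a|$$

*simultaneously for all $\delta\ge0$, all $\tau>0$, and all $m\le n$ with $m+s^2\ge C$.*

**Why the radius cancels.** The intuition is that an example shifts its own margin by about $\delta\sqrt{1+d/m}$, which sets the scale of the signal weight. Fluctuations of the batch Gram matrix add a random shift that is smaller by the factor $\chi_m$. This shift rounds off the corner, and a rounded loss lets the bias into the nuisance weight. Both shifts are proportional to $\delta$.

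The inner problem (2) is a nonconcave maximization over a cube, and the proof does not solve it. For batches small relative to $s^2$, it extracts a Gaussian random field from the Gram matrix. For larger batches, it reflects the adversary's move along $u$. These two arguments produce the two terms of $\chi_m$ (Appendix C).

**Corollary 4 (The granularity law).** *Assume (6) and $n\ge CD$. With probability at least $1-Ce^{-cn^{1/3}}$, for all $C\le m\le n$,*

$$\exp(-C\chi_m^{-2})\le\inf_{\delta\ge0,\ \tau>0}\mathcal E(\hat w_{m,\delta,\tau})\le\exp(-c\chi_m^{-2}). \tag{7}$$

*The constants depend only on $\psi$ and $\eta_0$. If $s^2\ge C$, then (7) also holds at $m=1$, and at every $m$ when $\eta_0$ is below an absolute constant. The lower bound persists when the sign is replaced by any measurable function of the fitted score.*

Combine the two theorems with (5), using a union bound over $m$ in Theorem 2. For the last assertion, the score given $S$ is $N(\hat aS,\|\hat z\|_\Sigma^2)$. No function of it predicts $S$ with error below $\bar\Phi(|\hat a|/\|\hat z\|_\Sigma)$.

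The law has three regimes.

| Batch size | Order of $\log(1/\text{tuned excess error})$ |
|---|---|
| $m\le s^2$ | $d^2/(s^2m)$ |
| $s^2\le m\le d$ | $d^2/m^2$ |
| $m\ge d$ | $1$ |

**Consequences for the controls.** Since $\chi_n=1$, fully shared perturbation has constant excess error. So does ordinary logistic regression, which is the case $m=n$, $\delta=0$. For $\Sigma=\mathrm{Id}$ in large dimension, samplewise perturbation achieves $e^{-\Theta(d)}$ on the same data.

**Consequences for $m$-sharpness.** For $m\le m'\le d$ we have $\chi_{m'}\ge\frac12\sqrt{m'/m}\,\chi_m$. Within this range and the range of Corollary 4, dividing the batch size by a sufficiently large constant gives a lower error than the original batch size attains at any radius and ridge.

## 6 General Kernels and the Role of the Spectrum

The positive mechanism requires neither Gaussian features nor a noiseless signal coordinate. Let $\mathcal H$ be a separable RKHS with measurable sections $K_x$ and $K(x,x)=1$. Put $T=\mathbb E[K_X\otimes K_X]$, and define $\hat f$ by (1) with $\xi_i=Y_iK_{X_i}$. The law of $(X,Y)$ is now arbitrary. Let $f^\star$ be a Bayes classifier with values in $\{-1,1\}$.

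**Theorem 5 (Oracle inequality below the effective rank).** *Let $\varepsilon\in(0,1)$, $M>0$, and $n\ge\max\{m,M^2/\varepsilon^4\}$. Suppose that $m=1$, or that*

$$m\ge\varepsilon^{-2}\qquad\text{and}\qquad m\|T\|+\sqrt{m\operatorname{tr}T^2}\le\varepsilon^2 .$$

*With $\delta=\sqrt m/\varepsilon$ and $\tau=\varepsilon^3/M^2$, and for an absolute constant $C$,*

$$\mathbb E\,\mathcal E(\hat f)\le\inf_{\|g\|_{\mathcal H}\le M}\mathbb E|g(X)-f^\star(X)|+C\varepsilon .$$

The bound depends on how well the kernel approximates the Bayes decision, however irregular the label probabilities are. Substituting $T=\Sigma/d$ in the spectral condition gives $(m+s\sqrt m)/d$, the quantity in (4).

## 7 Discussion and Conclusion

In this model, perturbation granularity has a predictive effect that radius, ridge, and output scale cannot reproduce. Its size is determined by the batch size and two effective ranks. The effect is present at the unique minimizer of a convex objective, so it needs no contribution from optimization dynamics.

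The results have definite limits. They concern fixed features and exact inner maximization, which agrees with one normalized ascent step at $m=1$ but generally not at larger $m$. The tight law uses a noiseless signal coordinate, a sample size above the dimension, and biased flips. It makes no claim for $2\le m<C$ at high noise levels, and its constants are not optimized. The controls are logistic, and we do not claim an advantage over direct hinge minimization. No experiments are reported.

# Appendix

| Main-text result | Proof and supporting ingredients |
|---|---|
| Theorem 2 | Design bounds in Appendix A, dual certificate in Appendix B |
| Theorem 3 | Population descent in Appendix C, transfer to the sample in Appendix D |
| Theorem 5 | Appendix E |

## A Standard tools and design bounds

We use Hoeffding's inequality, the VC uniform law, Gaussian concentration, the Gaussian Poincaré and Efron–Stein inequalities, symmetrization, and contraction in their textbook forms (Boucheron et al., 2013; Vershynin, 2018). We also use the following facts.

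- **(F1)** An $n\times D$ standard Gaussian matrix with $n\ge D$ has norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$.
- **(F2)** Let $g_j$ be independent standard Gaussian vectors in $\mathbb R^m$, and let $\lambda_j\in[0,1]$. With probability at least $1-2e^{-t}$,
$$\Big\|\sum_j\lambda_j(g_jg_j^\top-\mathrm{Id})\Big\|\le C(\|\lambda\|_2\sqrt{m+t}+m+t).$$
This is Bernstein's inequality on a $1/4$-net of the sphere.
- **(F3)** An average over all $m$-subsets is a convex combination of averages over $\lfloor n/m\rfloor$ disjoint subsets. It therefore satisfies the Chernoff bounds for that many independent terms (Hoeffding, 1963).
- **(F4)** Suppose two continuous Gaussian processes on a compact set have the same mean function. If every increment of the first has variance at most that of the second, then its expected supremum is no larger (Sudakov–Fernique; Vitale, 2000).
- **(F5)** A sum of independent centered variables $x_j$ with total variance $v$ can be coupled with $N(0,v)$ at expected distance at most $C\sum_j\mathbb E|x_j|^3/v$ (Goldstein, 2010).

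**Lemma A.1 (Design event).** *If $n\ge D$, then with probability at least $1-Ce^{-cn}$, for all $z$ and all $m\le n$,*

$$P_n\langle z,Z\rangle^2\le9\|z\|_\Sigma^2,\qquad \mathbb E_B\|X_BX_B^\top-d\,\mathrm{Id}\|\le C(m+s\sqrt m). \tag{A.1}$$

*Proof.* The first bound is (F1). Let $M_B=\|X_BX_B^\top-d\,\mathrm{Id}\|/(m+s\sqrt m)$. The signal coordinate contributes a matrix of norm $m$, so (F2) gives $M_B\le C(1+t/m)$ with probability at least $1-2e^{-t}$. Hence $\mathbb Ee^{cmM_B}\le e^{Cm}$. By (F3), $\mathbb E_BM_B$ exceeds a suitable constant with probability at most $e^{-m\lfloor n/m\rfloor}\le e^{-n/2}$. Take a union bound over $m$. □

## B Rejection of label noise

Put $\mu=1-2\eta_0$ and $U_i=Y_iS_i$. Call example $i$ *flipped* if $U_i=-1$ and *clean* otherwise, and let $\hat\eta$ be the flipped fraction. For a direction $z$ with $\|z\|_\Sigma=1$, put $\zeta_i=S_i\langle z,Z_i\rangle$. The vector $(a,rz)$ then has margins $U_i(a+r\zeta_i)$. Define

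$$\omega_i=\frac{\eta(X_i)}{1-\eta(X_i)}\mathbf 1\{U_i=1\}-\mathbf 1\{U_i=-1\}.$$

These variables are bounded by one and centered given $X_i$.

Fix $0<\varepsilon\le\mu/4$. For $n\ge C_\varepsilon D$, with probability at least $1-Ce^{-c_\varepsilon n}$, every such direction satisfies

$$\hat\eta\le\eta_0+\varepsilon,\qquad|P_n\omega|\le\varepsilon,\qquad|P_n\omega\zeta|\le\varepsilon,\qquad P_n\{U=1,\ \zeta\le-1\}\ge\tfrac1{20}. \tag{B.1}$$

The first two bounds are Hoeffding's inequality. The third follows from a net of the sphere, since the vectors $\omega_iS_i\Sigma^{-1/2}Z_i$ are independent, centered, and sub-Gaussian. The fourth is the VC law for halfspaces, because the population probability is at least $\bar\Phi(1)/2>0.079$. We work on (A.1) and (B.1).

### B.1 A dual certificate

Define

$$Q(w)=\frac1m\,\mathbb E_B\max_{I\subseteq B}\Big\{\sqrt{m|I|}-\sum_{i\in I}\langle w,\xi_i\rangle\Big\}.$$

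In the rest of this appendix, expectations are over the uniform batch and auxiliary randomization.

**Lemma B.1.** *Let $\theta,c_1>0$ and $a_*\ge1/2$. Suppose that for every direction $z$ there is a random set $I\subseteq B$ that attains the maximum at $(a_*,0)$ and satisfies*

$$\frac1m\mathbb E\sum_{i\in I}U_i=\theta a_*,\qquad\frac1m\mathbb E\sum_{i\in I}U_i\zeta_i\le-c_1. \tag{B.2}$$

*If $\chi_m$ is small enough in terms of $\theta$, then $\Delta=1/\chi_m$ and $\tau=\theta\chi_m$ give $\hat a>0$ and $\|\hat z\|_\Sigma\le C\chi_m\hat a/c_1$.*

*Proof.* Using the same $I$ at $(a,rz)$, with $r\ge0$, gives

$$Q(a,rz)\ge Q(a_*,0)-\theta a_*(a-a_*)+c_1r .$$

Thus $Q+\frac\theta2\|\cdot\|^2$ exceeds its value at $(a_*,0)$ by at least $c_1r+\frac\theta2(a-a_*)^2$. By (3) and (A.1), $|\hat R_\delta(\Delta w)/\Delta-Q(w)|\le C\chi_m$ for all $w$. Writing $\hat w/\Delta=(a,rz)$, we obtain $c_1r+\frac\theta2(a-a_*)^2\le C\chi_m$. For small $\chi_m$ this forces $a\ge1/4$, and the claim follows. □

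### B.2 Single examples and batches above a constant

Take $\theta=(\mu/40)^{3/2}$ and $\varepsilon\le\theta/8$.

*Choice of the signal weight.* The increments $\alpha_j=\sqrt m(\sqrt j-\sqrt{j-1})$, $1\le j\le m$, are decreasing and satisfy $1/2\le\alpha_j\le\sqrt{m/j}$. Consider the connected staircase of pairs $(\kappa,a)$ formed by the segments $[j-1,j]\times\{\alpha_j\}$ and, for $j<m$, the segments $\{j\}\times[\alpha_{j+1},\alpha_j]$.

Given such a pair, round $\kappa$ to a neighboring integer $k$, independently of $B$ and with $\mathbb Ek=\kappa$. Then $k$ maximizes the concave sequence $j\mapsto\sqrt{mj}-aj$ on $\{0,\dots,m\}$. Let $N$ be the number of flipped examples in $B$. Adding a flipped example always increases the inner objective at $(a,0)$. Hence every set that contains all flipped examples and has size $\max(k,N)$ is optimal.

For such sets, the first average in (B.2) is

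$$y(\kappa)=\frac1m\mathbb E[\max(k,N)-2N]\le\frac\kappa m .$$

This function is continuous. It satisfies $y(0)\le0$ and $y(m)=1-2\hat\eta\ge\mu/2>\theta\alpha_m$. Some point $(\kappa,a_*)$ of the staircase therefore has $y:=y(\kappa)=\theta a_*$. This point does not depend on $z$. Since $a_*\ge1/2$ and $y\le\kappa/m\le a_*^{-2}$,

$$\theta/2\le y\le\theta^{2/3}=\mu/40 .$$

*Choice of the set.* Give each flipped example the probability $\pi_i=1$. Give each clean example the probability

$$\pi_i=\frac{\eta(X_i)}{1-\eta(X_i)}+\lambda\mathbf 1\{\zeta_i\le-1\},\qquad\lambda=\frac{y-P_n\omega}{P_n\{U=1,\ \zeta\le-1\}}.$$

The first term is at most $1-\mu$, and (B.1) gives $0\le\lambda\le25y\le\mu$. So $\pi_i\in[0,1]$. Moreover,

$$P_n\pi U=y,\qquad P_n\pi U\zeta\le P_n\omega\zeta-(y-P_n\omega)\le-\theta/4 .$$

Let $I_0$ contain each $i\in B$ independently with probability $\pi_i$. For $m=1$ we have $a_*=1$, so $I_0$ is already optimal and (B.2) holds.

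For larger $m$, the identity $P_n\pi U=y$ says that $|I_0|$ and $\max(k,N)$ have equal means. Each has variance at most $m$, since draws without replacement are negatively correlated. Add or remove clean examples to turn $I_0$ into a set $I$ of size $\max(k,N)$. This changes at most $2\sqrt m$ members in expectation.

The set $I$ is optimal and satisfies the first equation of (B.2). By Cauchy–Schwarz and $P_n\zeta^2\le9$, the second average changes by at most $3(2/\sqrt m)^{1/2}\le5m^{-1/4}$. Thus (B.2) holds with $c_1=\theta/8$ whenever $m\ge m_0:=(40/\theta)^4$.

### B.3 The remaining batch sizes at low noise

Fix the value of $m_0$ obtained for $\eta_0=1/4$, and let $2\le m<m_0$. Now take $\theta=1/(100m_0^{3/2})$, $a_*=\sqrt m$, and $y=\theta a_*$. For $\eta_0$ and $\varepsilon$ below absolute constants, $\hat\eta\le\theta^2/36$. Both $my$ and $m\hat\eta$ are then at most $1/100$.

If the batch contains flipped examples, let $I$ consist of exactly those. Otherwise both the empty set and any singleton are optimal. With probability at least $1/20-m\hat\eta\ge m(y+\hat\eta)$, the batch has no flips and a uniformly chosen member has $\zeta_i\le-1$. Take that singleton on a subevent of probability exactly $m(y+\hat\eta)$. Take the empty set for all other batches without flips.

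The first average in (B.2) is $y$. The second is at most $-y+3\sqrt{\hat\eta}\le-\theta/2$.

### B.4 Batches with $\chi_m$ bounded below

Take $\delta=0$ and $\tau=20/\mu$. Stationarity reads $\tau\hat w=P_n[\sigma(-t)\xi]$, where $t_i=\langle\hat w,\xi_i\rangle$. With (A.1), it gives $\tau|\hat a|\le1$ and $\tau\|\hat z\|_\Sigma\le\tau\|\hat z\|\le3$, so $P_n|t|\le10/\tau$. Since $|\sigma(-t)-\frac12|\le|t|/4$,

$$\tau\hat a\ge\tfrac12(1-2\hat\eta)-\frac{10}{4\tau}\ge\frac\mu8 .$$

Thus $\|\hat z\|_\Sigma\le24\hat a/\mu$. This covers the values of $\chi_m$ excluded by Lemma B.1 and proves Theorem 2. □

## C Population descent along the bias

Assume (6). Constants in Appendices C and D depend only on $\psi$. For a standard normal $g$, put

$$\bar\eta=\mathbb E\psi(g)\in(0,\tfrac12),\qquad\gamma=-\mathbb E[g\psi(g)]\in(0,\tfrac12),\qquad\rho=\sqrt{1+d/m}.$$

Let $F_\delta(a,b)$ be the loss $F_B$ of a fresh iid batch at $w=(a,bu)$, and let $R_\delta(a,b)=\mathbb EF_\delta(a,b)$.

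**Proposition C.1 (Descent).** *If $m+s^2\ge C$, then for each $\delta\ge0$ there is $b=b(\delta)$ such that*

$$c\chi_m(1+\delta\rho)\le b\le C(1+\delta\rho),\qquad R_\delta(a,b)\le R_\delta(a,0)-cb\quad\text{for all }a\in\mathbb R .$$

*For some constant $c_0>0$, the function $b(\delta)$ is constant on $\delta\rho\le c_0$ and proportional to $\delta$ on $\delta\rho>c_0$.*

### C.1 Coordinates and small radii

Write $\xi_i=(U_i,V_i,G_i)$, where $U_i=Y_iS_i$, $V_i=Y_i\langle u,Z_i\rangle$, and $G_i$ is the part of $Y_iZ_i$ orthogonal to $u$. The vector $G_i$ is centered Gaussian and independent of $(U_i,V_i)$. Let $U,V\in\mathbb R^m$ and the matrix $G$ collect these coordinates.

The variable $|V_i|$ is half-normal. Given $|V_i|=t$, for either sign $\upsilon$,

$$\mathbb P(U_i=\upsilon,V_i=t)-\mathbb P(U_i=\upsilon,V_i=-t)=\tfrac12\{\psi(-t)-\psi(t)\}\ge0 .$$

We will use three properties of this law.

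1. Given $U_i$, the law of $V_i$ is a mixture of a symmetric law and a law on $(0,\infty)$.
2. For both signs, $\mathbb E[V_i\mathbf 1\{U_i=\upsilon\}]=\gamma$. In particular, $\mathbb E[V_i\mid U_i]\ge\gamma$.
3. Each sign has probability at least $\bar\eta$. Conditional moments of $|V_i|$ are thus at most $1/\bar\eta$ times the Gaussian ones.

By (2), (F2), and property 3, for $\delta'\ge\delta$,

$$0\le\mathbb E[F_{\delta'}(a,b)-F_\delta(a,b)\mid U]\le(\delta'-\delta)\frac{\mathbb E[\|X_B\|\mid U]}{\sqrt m}\le C\rho(\delta'-\delta). \tag{C.1}$$

Property 2 gives $\mathbb E[V_i\sigma(-aU_i)]=\gamma$ for every $a$. Since $\ell''\le1/4$, we get $R_0(a,b)\le R_0(a,0)-\gamma b+b^2/8$. With $b=4\gamma$ and (C.1), this proves the proposition for $\delta\rho\le c_0$.

For $\delta\rho>c_0$, it suffices to prove descent for a step $b$ proportional to $\delta$ with $c\chi_m\delta\rho\le b\le\delta\rho$. Both remaining cases use the convex, coordinatewise nonincreasing function

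$$J_r(t)=\mathbb E_G\sup_{\|v\|\le r}\frac1m\sum_{i=1}^m\ell(t_i+\langle v,G_i\rangle),\qquad t\in\mathbb R^m .$$

### C.2 Small batches: a random field inside the Gram matrix

Suppose $m\le\epsilon_0s^2$, where $\epsilon_0\le1/4$ is fixed at the end of this subsection. Until then, constants do not depend on $\epsilon_0$. Put

$$\beta_*=\delta s/\sqrt d,\qquad e=\mathbf 1/\sqrt m .$$

Then $\chi_m\delta\rho/3\le\beta_*\le\delta$.

**Lemma C.2 (Extraction of a field).** *On an enlarged probability space,*

$$GG^\top=\Gamma_0+s(eh^\top+he^\top)+\Gamma_1,\qquad\mathbb E\|\Gamma_1\|\le Cm,$$

*where $h\sim N(0,\mathrm{Id}-\frac12ee^\top)$ is independent of $\Gamma_0$.*

*Proof.* Add one independent standard Gaussian column to $G$. This changes $GG^\top$ by expected norm $m$. The result has the form $\sum_j\lambda_jg_jg_j^\top$, where the $\lambda_j$ are the eigenvalues of $\Sigma$.

Write $g_j=x_je+g_j^\perp$ with $g_j^\perp\perp e$. Put $\hat s^2=\sum\lambda_j^2x_j^2$, $\theta_j=\lambda_jx_j/\hat s$, and $h_\perp=\sum\theta_jg_j^\perp$. Then

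$$\sum_j\lambda_jg_jg_j^\top=\Big(\sum_j\lambda_jx_j^2\Big)ee^\top+\hat s(eh_\perp^\top+h_\perp e^\top)+\sum_j\lambda_jg_j^\perp(g_j^\perp)^\top .$$

Since $\sum\theta_j^2=1$, the vector $h_\perp$ is standard Gaussian on $e^\perp$ given $x$. Let $h'$ be an independent copy of it, and put $k=h'-h_\perp$ and $g_j'=g_j^\perp+\theta_jk$. Given $x$, the $g_j'$ are independent standard Gaussians on $e^\perp$, independent of $h_\perp$. Hence $x$, $h_\perp$, and $(g'_j)$ are mutually independent.

We make three replacements.

- Replace $g_j^\perp$ by $g_j'$ in the last sum. The change is $yk^\top+ky^\top+(\sum\lambda_j\theta_j^2)kk^\top$, where $y=\sum\lambda_j\theta_jg_j^\perp$. Its expected norm is at most $5m$, since $\mathbb E\|y\|^2\le m$ and $\mathbb E\|k\|^2\le2m$.
- Replace $\hat s$ by $s$. This costs $C\sqrt m$, since $\mathbb E(\hat s-s)^2\le\operatorname{Var}(\hat s^2)/s^2\le2$.
- By (F5), replace $\sum\lambda_jx_j^2$ by $d+\sqrt2\,s\,g_0$, where $g_0$ is standard normal and independent of $(h_\perp,g')$. This costs $C\sum\lambda_j^3/s^2\le C$.

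Take $h=h_\perp+g_0e/\sqrt2$ and $\Gamma_0=d\,ee^\top+\sum\lambda_jg_j'(g_j')^\top$. □

*Linearization.* For $x\ge-1$ we have $|\sqrt{1+x}-1-x/2|\le x^2/2$. For a Gram matrix $\Gamma$, replace $\sqrt{p^\top\Gamma p}$ in (2) by

$$\sqrt d\|p\|+\frac{p^\top(\Gamma-d\,\mathrm{Id})p}{2\sqrt d\|p\|},$$

taken to be zero at $p=0$. Whatever the margins are, this changes the loss by at most $\delta\|\Gamma-d\,\mathrm{Id}\|^2/(2d^{3/2}\sqrt m)$. A subsequent change of $\Gamma$ by a matrix $\Gamma_1$ costs at most $\delta\|\Gamma_1\|/(2\sqrt{dm})$.

By (F2), both $GG^\top$ and $GG^\top+UU^\top+VV^\top$ satisfy $\mathbb E\|\Gamma-d\,\mathrm{Id}\|^2\le Cs^2m$. If $\mathbb E\|\Gamma_1\|\le Cm$, each of the two costs therefore has expectation at most $C\beta_*\sqrt m/s\le C\sqrt{\epsilon_0}\beta_*$. In particular,

$$|R_\delta(a,b)-\mathbb EJ_\delta(aU+bV)|\le C\sqrt{\epsilon_0}\beta_* . \tag{C.2}$$

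**Lemma C.3 (The corner is rounded).** *For $t\in\mathbb R^m$, $\beta\ge0$, $\lambda\in(0,1]$, and a standard Gaussian $g\in\mathbb R^m$,*

$$\mathbb EJ_\delta(t+\beta g)\le J_\delta(t)+\lambda\beta+\frac{4\beta^2}{\lambda^4\beta_*}+C\sqrt{\epsilon_0}\beta_* .$$

*Proof.* Put $\phi(p)=\langle e,p\rangle/\|p\|$ and $q(p)=\phi(p)p$, with $\phi(0)=0$. Linearize and apply Lemma C.2. Up to an error $C\sqrt{\epsilon_0}\beta_*$, the left side equals

$$\frac1m\mathbb E\max_{p\in[0,1]^m}\{A(p)+\beta_*\langle h,q(p)\rangle+\beta\langle g,p\rangle\},$$

where the random continuous function $A$ is independent of $(h,g)$. The same formula with $\beta=0$ approximates $J_\delta(t)$.

Let $\tilde q(p)=p\min\{1,\phi(p)/\lambda\}$. On the cube, $\phi(p)\ge\|p\|/\sqrt m$, so $\|p-\tilde q(p)\|\le\lambda\sqrt m$. Replacing $\langle g,p\rangle$ by $\langle g,\tilde q(p)\rangle$ therefore costs at most $\lambda\beta$.

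Because $\phi$ is invariant under positive scaling, $\tilde q=q/\max\{\phi(q),\lambda\}$. This is a $2/\lambda^2$-Lipschitz function of $q$, since $\|\nabla\phi(q)\|\le1/\|q\|$. Also $\operatorname{Cov}(h)\succeq\frac12\mathrm{Id}$. Conditional on $A$, (F4) lets us replace $\beta_*\langle h,q\rangle+\beta\langle g,\tilde q\rangle$ by

$$\sqrt{\beta_*^2+8\beta^2/\lambda^4}\ \langle h,q\rangle$$

without decreasing the expected maximum. The coefficient exceeds $\beta_*$ by at most $4\beta^2/(\lambda^4\beta_*)$, and $\mathbb E\max_p|\langle h,q(p)\rangle|\le m$. □

We now split $V$ into its conditional mean and the remainder $\tilde V=V-\mathbb E[V\mid U]$.

*The mean lowers the loss.* Put $j(\theta)=\mathbb EJ_\delta(aU+\theta\mathbf 1)$ and $\Lambda=1+|a|+\delta\rho$. Taking $v=0$ gives $j(0)\ge\bar\eta\,\ell(-|a|)$. Taking $p_i=\mathbf 1\{aU_i\le0\}$ in the dual form gives $j(0)\ge c\bar\eta\delta\sqrt{(d-1)/m}$. Since $d\ge4m$, these bounds imply $j(0)\ge c\Lambda$.

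For an upper bound, write $\bar p=\|p\|_1/m$. Use concavity of $H$, together with $H(\bar p)\le2\sqrt{\bar p}$ and $\|p\|\le\sqrt{m\bar p}$. For $\theta>0$,

$$j(\theta)\le\mathbb E\max_{\bar p\ge0}\Big\{\Big(2+|a|+\frac{\delta\|G\|}{\sqrt m}\Big)\sqrt{\bar p}-\theta\bar p\Big\}\le\frac{C\Lambda^2}\theta .$$

Hence $j(C'\Lambda)\le j(0)/2$ for a constant $C'\ge1$. By convexity,

$$j(\theta)\le j(0)-c\theta\qquad(0\le\theta\le\Lambda). \tag{C.3}$$

*The remainder is dominated by a Gaussian.* Let $f$ be convex and let $\epsilon$ be an independent random sign. Symmetrization gives $\mathbb E[f(\tilde V_i)\mid U_i]\le\mathbb E[f(2\epsilon V_i)\mid U_i]$. Unconditionally, $\epsilon V_i$ is a standard normal variable $g_i$. If $\pi=\mathbb P(U_i=\upsilon)$, convexity gives

$$\mathbb Ef(2g_i/\pi)\ge\pi\,\mathbb E[f(2\epsilon V_i/\pi)\mid U_i=\upsilon]+(1-\pi)f(0)\ge\mathbb E[f(2\epsilon V_i)\mid U_i=\upsilon].$$

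Replacing $\pi$ by $\bar\eta$ can only increase the left side. Given $U$, we may therefore bound the expectation of a convex function of $\tilde V$ by substituting an independent $2g/\bar\eta$, one coordinate at a time.

*Conclusion for small batches.* Convexity, monotonicity, and property 2 give

$$\mathbb EJ_\delta(aU+bV)\le\tfrac12j(2\gamma b)+\tfrac12\mathbb EJ_\delta(aU+4bg/\bar\eta).$$

For $b\le\beta_*$, combine this with (C.2), (C.3), and Lemma C.3:

$$R_\delta(a,b)\le R_\delta(a,0)-cb+C\lambda b+\frac{Cb^2}{\lambda^4\beta_*}+C\sqrt{\epsilon_0}\beta_* .$$

Choose $\lambda$, then the ratio $b/\beta_*$, and then $\epsilon_0$, as small constants that make each positive term at most $cb/6$. This proves Proposition C.1 for $m\le\epsilon_0s^2$.

### C.3 Large batches: reflecting the adversary

Now let $m>\epsilon_0s^2$. Constants may depend on the value of $\epsilon_0$ just fixed. The hypothesis $m+s^2\ge C$ lets us assume that $m$ exceeds any prescribed constant. Define

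$$\Psi(\alpha,\beta,r)=\mathbb E[J_r(\alpha U+\beta V)\mid U],\qquad r(x,y)=\sqrt{\delta^2-x^2-y^2}.$$

We first show that the adversary can fix its moves along the signal and the bias after seeing only $U$.

**Lemma C.4 (Two adversary coordinates can be fixed).** *For $0\le b\le\delta/\rho$,*

$$\mathbb E[F_\delta(a,b)\mid U]\le\max_{x^2+y^2\le\delta^2}\Psi(a+x,b+y,r(x,y))+Cm^{-1/14}\delta/\rho .$$

*Proof.* All expectations in this proof are conditional on $U$. We have $F_\delta(a,b)=\max_{x,y}W(x,y)$, where

$$W(x,y)=\sup_{\|v\|\le r(x,y)}\frac1m\sum_i\ell\big((a+x)U_i+(b+y)V_i+\langle v,G_i\rangle\big).$$

Let $\sigma_{\min}=\min_{\|p\|=1}\|G^\top p\|$. Define

$$M^2=m+\|V\|^2+\|G\Sigma^{1/2}\|^2,\qquad\Theta=\min\{1,M/\sigma_{\min}\},$$

with $\Theta=1$ if $\sigma_{\min}=0$.

If $\sigma_{\min}>0$, the gradient of the batch loss never vanishes. A maximizer over a ball then lies on its boundary and is parallel to that gradient, which is a linear combination of the data rows. It follows that a maximizer for $F_\delta$ has $\|(x,y)\|\le\delta\Theta$, and a maximizer for $W(x,y)$ has $\|v\|_\Sigma\le\delta\Theta$. Both bounds are trivial when $\Theta=1$.

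We claim that $\mathbb E\Theta^2\le C/\rho^2$. This is immediate for $m\ge d/4$. Otherwise $d>4$, and

$$\Theta^2\le\frac{2M^2}d+\mathbf 1\{\|GG^\top-(d-1)\mathrm{Id}\|>d/4\}.$$

By (F2) and Markov's inequality, the expectation is at most $C(m+s^2)/d\le C/\rho^2$.

For $K\ge1$, consider the points of $\frac\delta{K\rho}\mathbb Z^2$ with norm at most $\delta\min\{1,K/\rho\}$. There are at most $9K^4$ of them. If $\Theta\le K/\rho$, round the maximizing pair $(x,y)$ toward zero onto this grid. Otherwise replace it by $(0,0)$. Neither operation decreases $r(x,y)$. With $\bar V=1+m^{-1}\sum|V_i|$, the expected decrease in $W$ is at most

$$\frac\delta{K\rho}\mathbb E\bar V+\delta\,(\mathbb E\Theta^2)^{1/2}(\mathbb E\bar V^4)^{1/4}\,\mathbb P(\Theta>K/\rho)^{1/4}\le\frac{C\delta}{\rho\sqrt K}.$$

At a grid point, Efron–Stein in $V$ and Gaussian Poincaré in $G$ give

$$\operatorname{Var}W(x,y)\le\frac{C(b+y)^2+\delta^2\mathbb E\Theta^2}m\le\frac{CK^2\delta^2}{\rho^2m}.$$

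The expected maximum over the grid thus exceeds the maximum of the expectations by at most $CK^3\delta/(\rho\sqrt m)$. Take $K=m^{1/7}$. □

**Lemma C.5 (Negative margins keep their weight).** *Write $t_-=\max\{-t,0\}$. If $t'\le t$ coordinatewise, then*

$$J_r(t')\ge J_r(t)+\frac1{2m}\sum_i\{(t_i')_--(t_i)_-\}.$$

*Proof.* Fix $i$. Let $v^*$ maximize the full sum in $J_r$. Let $v^0$ maximize the sum without term $i$, chosen independently of $G_i$. Comparing the two optimality statements gives $\ell(t_i+\langle v^*,G_i\rangle)\ge\ell(t_i+\langle v^0,G_i\rangle)$, and so $\langle v^*,G_i\rangle\le\langle v^0,G_i\rangle$.

For almost every $t_i$, the derivative of the supremum in $t_i$ equals $-m^{-1}\sigma(-t_i-\langle v^*,G_i\rangle)$. It is always nonpositive. For $t_i\le0$, its expectation is at most $-m^{-1}\mathbb E\sigma(-\langle v^0,G_i\rangle)=-1/(2m)$, by symmetry of $G_i$. Integrate one coordinate at a time. □

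Except with probability $C/m$, each sign occurs at least $\bar\eta m/2$ times in $U$. Fix such a $U$. For every $\alpha$, at least $\bar\eta m/2$ indices then have $\alpha U_i\le0$. Put $\kappa=\gamma\bar\eta/4$, and abbreviate $\Psi(\alpha,\beta,r)$ to $\Psi(\beta)$.

*Descent for a negative coefficient.* Let $b\ge0$. Jensen's inequality, property 2, and Lemma C.5 give $\Psi(-b)\ge J_r(\alpha U-\gamma b\mathbf 1)\ge\Psi(0)+\kappa b$. By convexity of $\Psi$,

$$\Psi(\beta)\le\Psi(\beta-b)-\kappa b\qquad(\beta\le0). \tag{C.4}$$

*Reflection of a positive coefficient.* Use the mixture in property 1. Set $V_i'=V_i$ on its symmetric component and $V_i'=-V_i$ on its positive component. Then $V'\le V$, and $V'$ has the conditional law of $-V$.

Let $\beta\ge0$. On the positive component, if $\alpha U_i\le0$, this change raises the negative part of $\alpha U_i+\beta V_i$ by at least $\beta V_i$. That component carries the whole conditional mean of $V_i$, which is at least $\gamma$. Lemma C.5 therefore gives $\Psi(-\beta)\ge\Psi(\beta)+\kappa\beta$.

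By property 3, $\Psi$ is $1/\bar\eta$-Lipschitz. With $\vartheta=1-\kappa\bar\eta\in(0,1)$, we obtain

$$\Psi(\beta)\le\Psi(-\vartheta\beta)\qquad(\beta\ge0). \tag{C.5}$$

*Conclusion for large batches.* Given $(x,y)$ in the disc of radius $\delta$, put

$$y'=\begin{cases}y,&b+y\le0,\\-\vartheta(b+y)-b,&b+y>0.\end{cases}$$

In both cases (C.4) and (C.5) give $\Psi(b+y)\le\Psi(y')-\kappa b$. By Cauchy–Schwarz,

$$(y')^2\le y^2+\frac{1+\vartheta}{1-\vartheta}\,b^2 .$$

The triple $(x,y',r(x,y))$ is therefore feasible for an adversary centered at $(a,0)$ with radius $\sqrt{\delta^2+Cb^2}\le\delta+Cb^2/\delta$. Lemma C.4 and (C.1) yield

$$\mathbb E[F_\delta(a,b)-F_\delta(a,0)\mid U]\le-\kappa b+C\rho b^2/\delta+Cm^{-1/14}\delta/\rho .$$

The exceptional values of $U$ contribute at most $Cb/m$. Take $b$ to be a small constant multiple of $\delta/\rho$, and then take $m$ large enough. Finally, $m>\epsilon_0s^2$ gives

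$$\frac\delta\rho=\delta\rho\,\frac m{m+d}\ge c\chi_m\delta\rho .$$

This completes the proof of Proposition C.1. □

## D From population descent to every fitted model

Write $\hat R_\delta(a,b)=\hat R_\delta((a,bu))$. We may assume that $n$ exceeds a constant.

**Lemma D.1 (Uniform empirical descent).** *There is $c_2\in(0,1)$ with the following property. For each fixed $A\ge1$, with probability at least $1-C_Ae^{-c_An^{1/3}}$,*

$$\hat R_\delta(a,b(\delta))\le\hat R_\delta(a,0)-c_2b(\delta)$$

*for all $m\le n$ covered by Proposition C.1, all $\delta\ge0$, and all $|a|\le A(1+\delta\rho)$.*

*Proof.* Fix $(m,\delta,a)$ and write $b=b(\delta)$. Let $\varepsilon$ be one quarter of the descent constant in Proposition C.1. We bound in two ways the probability that $\hat R_\delta(a,b)-\hat R_\delta(a,0)$ exceeds its mean by $\varepsilon b$.

First, each batch difference is at most $b\,m^{-1}\sum_{i\in B}|V_i|$ in absolute value, so it is sub-Gaussian at scale $Cb$. By (F3), the probability is at most $e^{-cn/m}$.

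Second, consider either of the two empirical losses. It is $\delta/\sqrt n$-Lipschitz in the standardized Gaussian coordinates of $G_1,\dots,G_n$. Replacing $(U_i,V_i)$ by $(U_i',V_i')$ changes it by at most $C(1+\delta\rho)(2+|V_i-V_i'|)/n$. Apply Gaussian concentration in $G$, and then a martingale with sub-Gaussian increments in $(U,V)$. The loss is sub-Gaussian about its mean at scale $C(1+\delta\rho)/\sqrt n$. Since $b\ge c\chi_m(1+\delta\rho)$, the probability is at most $Ce^{-cn\chi_m^2}$.

We have $\chi_m\ge m/n$, because $d\le n$. Use the first bound for $m\le n^{2/3}$ and the second otherwise. The result is $Ce^{-cn^{1/3}}$ for every $m$.

On (A.1) with $m=n$, all $\|X_i\|\le C\sqrt n$. The empirical and population losses are then $C\sqrt n$-Lipschitz in $(a,b,\delta)$, while $b\ge c/n$. For $\delta\rho\le n^2$, take a grid of mesh $n^{-3}$ in $(a,\delta\rho)$, separately on the two ranges where $b(\delta)$ is affine. It has polynomially many points. A union bound over the grid and $m$ proves the claim on this range.

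For $\delta\rho>n^2$, put $\lambda=\delta\rho/n^2$. The inequality $|\ell(\lambda t)-\lambda\ell(t)|\le\lambda\log2$ implies

$$|\hat R_\delta(\lambda w)-\lambda\hat R_{\delta/\lambda}(w)|\le\lambda\log2 .$$

Also $|a|/\lambda\le A(1+n^2)$ and $b(\delta)=\lambda b(\delta/\lambda)\ge c\lambda n$. The claim at radius $\delta/\lambda$ therefore gives the claim at $\delta$, after halving the constant. □

*Proof of Theorem 3.* Work on (A.1) and on the event that each value of $U_i$ has empirical frequency at least $\bar\eta/2$. Since $|\hat R_\delta(w)-\hat R_\delta(w')|\le P_n|\langle w-w',X\rangle|$, the loss is $1$-Lipschitz in $a$. It is also $3$-Lipschitz in $z$ for the norm $\|\cdot\|_\Sigma$. Comparison with $w=0$ gives

$$\frac{\bar\eta}2|\hat a|-3\|\hat z\|_\Sigma\le\hat R_\delta(\hat w)\le\hat R_\delta(0)\le\log2+\frac{\delta\,\mathbb E_B\|X_B\|}{\sqrt m}\le C(1+\delta\rho). \tag{D.1}$$

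Let $b=b(\delta)$. If $\|\hat z\|_\Sigma\ge c_2b/12$, then $\|\hat z\|_\Sigma\ge c\chi_m(1+\delta\rho)$, and (D.1) gives $|\hat a|\le C\|\hat z\|_\Sigma/\chi_m$.

Otherwise (D.1) gives $|\hat a|\le A(1+\delta\rho)$ for a fixed constant $A$. Lemma D.1 and the Lipschitz bound imply

$$\hat R_\delta\big(\hat w+(0,bu)\big)-\hat R_\delta(\hat w)\le-c_2b+6\|\hat z\|_\Sigma\le-c_2b/2 .$$

Optimality says that $-\tau\hat w$ is a subgradient of $\hat R_\delta$ at $\hat w$. Hence $\tau\langle\hat z,u\rangle\ge c_2/2$ and $\tau|\hat a|\le1$. Since $\Sigma u=u$,

$$\|\hat z\|_\Sigma\ge\langle\hat z,u\rangle\ge\frac{c_2}2|\hat a|\ge\frac{c_2}2\chi_m|\hat a| .$$

In both cases $\hat z\neq0$. None of the events used depends on $\tau$, which completes the proof. □

## E General normalized kernels

Put $\Delta=1/\varepsilon$ and $L(g)=\mathbb E(1-Yg(X))_+$, and let $L_n$ be the empirical version of $L$. We first treat $m>1$.

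*Off-diagonal kernel values.* Define

$$\Xi_B=\frac1m\max_{x,y\in[-1,1]^B}\sum_{i\ne j}x_iy_jK(X_i,X_j).$$

Split $B$ uniformly at random into $A$ and its complement, and put $f_y=\sum_{j\in B\setminus A}y_jK_{X_j}$. Each ordered pair is split in a given direction with probability $1/4$. Therefore

$$m\Xi_B\le4\,\mathbb E_A\max_y\sum_{i\in A}|f_y(X_i)| .$$

Fix $A$, and let $\epsilon_i$ be independent random signs. Symmetrization and contraction in the points of $A$ give

$$\mathbb E\max_y\sum_{i\in A}|f_y(X_i)|\le m\,\mathbb E\max_y\mathbb E_X|f_y(X)|+2\sum_{j\in B\setminus A}\mathbb E\Big|\sum_{i\in A}\epsilon_iK(X_i,X_j)\Big| .$$

The last term is at most $2m\sqrt{m\operatorname{tr}T^2}$, because $\mathbb EK(X,X')^2=\operatorname{tr}T^2$. For the first term,

$$\max_y\mathbb E_X|f_y(X)|=\sup_{|\varphi|\le1}\sum_{j\in B\setminus A}\big|\mathbb E_X[\varphi(X)K(X,X_j)]\big| .$$

The same two inequalities, now applied in the points $X_j$, bound its expectation by $m\|T\|+2\sqrt{m\operatorname{tr}T^2}$. Thus $\mathbb E\Xi_B\le16\varepsilon^2$, and $e_n:=\mathbb E_B\sqrt{\Xi_B}$ satisfies $\mathbb Ee_n\le4\varepsilon$.

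*Reduction to a hinge loss.* Drop the entropy in (2) and maximize at a vertex. Since $\big|\|\sum_{i\in I}\xi_i\|^2-|I|\big|\le m\Xi_B$, the function $\hat R_\delta(\Delta f)/\Delta$ is uniformly within $\varepsilon+e_n$ of

$$Q(f)=\mathbb E_B\max_{I\subseteq B}\Big\{\sqrt{|I|/m}-\frac1m\sum_{i\in I}Y_if(X_i)\Big\}.$$

For $x\in[0,1]$ we have $\sqrt x=\inf_{\theta>0}\{\theta x+1/(4\theta)\}$, and the infimum can be restricted to $\theta\ge1/2$. The minimax theorem gives

$$\bar Q(f):=\min_{\theta>0}\Big\{\frac1{4\theta}+\theta L_n(f/\theta)\Big\}=\max_{\pi\in[0,1]^n}\Big\{\sqrt{P_n\pi}-P_n[\pi Yf(X)]\Big\},$$

with the minimum attained at some $\theta\ge1/2$.

The first expression shows that $Q\le\bar Q$. For the reverse direction, put each $i\in B$ in $I$ independently with probability $\pi_i$. Then $|I|/m$ has mean $P_n\pi$ and variance at most $P_n\pi/m$. Hence $\mathbb E\sqrt{|I|/m}\ge\sqrt{P_n\pi}-m^{-1/2}$, which gives $Q\ge\bar Q-\varepsilon$.

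*The oracle inequality.* The function $\tilde f=\hat f/\Delta$ therefore minimizes

$$\bar Q(f)+\frac{\varepsilon^2}{2M^2}\|f\|_{\mathcal H}^2$$

up to an error $C(\varepsilon+e_n)$. Let $\hat\theta\ge1/2$ attain $\bar Q(\tilde f)$, and put $\hat g=\tilde f/\hat\theta$. Then $\hat g$ has the same sign as $\hat f$, and $\bar Q(\tilde f)\ge\sqrt{L_n(\hat g)}$.

For $\|g\|_{\mathcal H}\le M$, compare $\tilde f$ with $\theta g$, where $\theta=\frac12(L_n(g)+\varepsilon)^{-1/2}$. This comparator has $\bar Q(\theta g)\le\sqrt{L_n(g)+\varepsilon}$ and penalty at most $\varepsilon/8$. Thus

$$\sqrt{L_n(\hat g)}\le\sqrt{L_n(g)+\varepsilon}+C(\varepsilon+e_n).$$

The event $e_n\le1$ has probability at least $1-4\varepsilon$. On it, comparison with $f=0$ gives $L_n(\hat g)\le C$ and $\|\hat g\|_{\mathcal H}\le CM/\varepsilon$. Consequently,

$$L_n(\hat g)\le L_n(g)+C(\varepsilon+e_n).$$

For $m=1$, the function $\hat R_\delta(\Delta f)/\Delta$ is within $\varepsilon$ of $L_n(f)$. The last inequality and the norm bound then hold directly, with $\hat g=\hat f/\Delta$ and $e_n=0$.

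By symmetrization and contraction, the expected supremum of $|L_n-L|$ over the ball of radius $CM/\varepsilon$ is at most $CM/(\varepsilon\sqrt n)\le C\varepsilon$. Excess classification error is at most excess hinge risk, that is, $\mathcal E(\hat g)\le L(\hat g)-L(f^\star)$ (Zhang, 2004). Finally, $L(g)-L(f^\star)\le\mathbb E|g(X)-f^\star(X)|$. Taking expectations, and using $\mathcal E\le1$ when $e_n>1$, proves Theorem 5. □
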